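# Geometric Convergence of the Gibbs Sampler with Arbitrary Scans

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Liu, Wong and Kong proved that an irreducible systematic scan Gibbs sampler with a Hilbert–Schmidt kernel converges geometrically in Pearson $\chi^2$-distance. We extend this conclusion to all state-independent visiting orders. Time is counted in completed rounds, and the rate depends neither on the order nor on the lengths of the rounds. For an irreducible target with a density and $d$ components, it suffices that certain conditional dependence ratios have finite moments of order $d-1$; for $d=2$ this is the original hypothesis. Alternatively, it suffices that the random scan has a spectral gap and that the conditional samplers on $3$ to $d-2$ components have a uniformly bounded number of slow modes. The rate is then explicit and proportional to the gap. For every $d\ge5$ we show that the original hypothesis is not enough, even together with all moments of order less than $d-1$.

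*Keywords:* AUTOCORRELATION; GIBBS SAMPLER; HILBERT–SCHMIDT OPERATOR; PEARSON $\chi^2$-DISTANCE; PRODUCTS OF PROJECTIONS; VISITING ORDER

## 1. INTRODUCTION

A Gibbs sampler may visit its components in any order, and may update some of them very many times before returning to the others. Call a stretch of updates a *round* if it ends as soon as every component has been visited. Theorem 1 of Liu, Wong and Kong (1995) gives geometric convergence in Pearson $\chi^2$-distance when every round is the same sweep. This paper asks when a single geometric rate per round holds for all visiting orders. Firstly, we prove that it does under irreducibility and a moment condition that reduces to their integrability condition when $d=2$. Secondly, we obtain an explicit rate from a spectral gap and a bound on the number of slow modes of the conditional samplers. Finally, we show that for $d\ge5$ their hypotheses alone do not suffice and that the order of our moment condition cannot be lowered.

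Geman and Geman (1984) allowed arbitrary visiting orders for positive targets on finite spaces. On general spaces, Chlebicka *et al.* (2025) showed that systematic and random scans have spectral gaps simultaneously; quantitative comparisons are given by Gaitonde and Mossel (2024) and Kwon (2026). Gaitonde and Mossel also treated general rounds, but their lower bound on the gap of a round is of order $\gamma/\ell$, where $\gamma$ is the random scan gap and $\ell$ is the length of the round. It therefore vanishes for long rounds. Bounds free of $\ell$ are known in the theory of orthogonal projections, where they are tied to an inequality of Sakai (1995). They require either that every subfamily of projections is regular (Bauschke, 1995; Güntürk and Thao, 2019), which here means uniform gaps for all the conditional samplers, or that the subspaces have finite dimension or codimension (Kirchheim *et al.*, 2009). Without such assumptions, products of projections can diverge (Paszkiewicz, 2012; Kopecká and Müller, 2014), as can products of conditional expectations (Komisarski, 2017). Our conditions allow continuous components and conditional samplers with arbitrarily small gaps.

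Notation is fixed in Section 2. The two convergence theorems are proved in Section 3 and transferred to random orders in Section 4. Section 5 treats posterior distributions and normal mixtures, and constructs the counter-example.

## 2. DEFINITIONS AND BASICS

Let $X=\{x(1),\ldots,x(d)\}$, $d\ge2$, have a non-degenerate density $\pi$ with respect to a product of $\sigma$-finite measures on standard Borel spaces. We write $X_S$ for the components in $S$ and $X^{[-S]}$ for the others, and we also use $\pi$ for marginal and conditional densities. Functions are real, $\|\cdot\|$ is the norm of $L^2(\pi)$, and $\|\cdot\|_0$ is the operator norm on its mean 0 subspace. *Update $i$* redraws $x(i)$ from its conditional density, or from a fixed density on the null set where this is undefined. It acts on $L^2(\pi)$ as the orthogonal projection
$$P_if=E\{f(X)\mid X^{[-i]}\}.$$

**Definition 1.** A *word* is a finite sequence $w=(i_1,\ldots,i_n)$ of indices, and its operator is $W=P_{i_n}\cdots P_{i_1}$. It is *complete* if it contains every index. A *scan* is an infinite sequence of indices. We cut a scan into consecutive *rounds*, each ending as soon as it is complete, and let $R(n)$ be the number of rounds finished after $n$ updates. Put
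$$\rho=\sup\{\|W\|_0:\ w\text{ is complete}\}.$$

Let $X_0,\ldots,X_n$ be the chain run along $w$, with densities $p_0,\ldots,p_n$. Then $p_n/\pi=W(p_0/\pi)$, and in equilibrium $E\{f(X_0)g(X_n)\}=\langle Wf,g\rangle$. Hence the Pearson distance $d_\pi(p_n,\pi)=\|p_n/\pi-1\|$ never increases, and for every scan
$$d_\pi(p_n,\pi)\le\rho^{R(n)}d_\pi(p_0,\pi),\qquad |\mathrm{corr}\{f(X_0),g(X_n)\}|\le\rho^{R(n)},\tag{1}$$
the correlation being taken in equilibrium. Our aim is to prove that $\rho<1$.

**Definition 2.** Put $f_t=P_{i_t}\cdots P_{i_1}f$. The *loss* of $f$ along $w$ and the *energy* of $f$ are
$$L_w(f)=\|f\|^2-\|Wf\|^2=\sum_{t=1}^n\|f_{t-1}-f_t\|^2,\qquad \mathcal E(f)=\sum_{i=1}^d\|f-P_if\|^2 .$$
The spectral gap of the uniform random scan is $\gamma=\inf \mathcal E(f)/\{d\,\mathrm{var}(f)\}$. A word *has constant $C$* if Sakai's inequality $\|f-Wf\|^2\le C L_w(f)$ holds for all $f$.

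If $X\sim\pi$ and $X'$ is obtained from $X$ by running $w$ and then its reverse, we have
$$L_w(f)=\tfrac12E\{f(X)-f(X')\}^2.\tag{2}$$
The energy is a sum of $d$ expressions of this form. Thus $L_w^{1/2}$ and $\mathcal E^{1/2}$ are seminorms, and neither increases when $f$ is replaced by a 1-Lipschitz function of $f$. A single index has constant 1. Losses add under concatenation of words, and so do constants, by the Cauchy–Schwarz inequality. We shall also use
$$\|f-P_{i_t}f\|\le\|f-f_t\|\le\sum_{s\le t}\|f-P_{i_s}f\|.\tag{3}$$
The first inequality holds because $f_t$ lies in the range of $P_{i_t}$, and the second follows by induction.

**Lemma 1.**

(i) A word with at most two distinct indices has constant 2.

(ii) If $w$ is complete and all its initial segments have constant $C$, then $\|W\|_0^2\le1-\gamma/C$. In particular, $C$ may be the length of $w$.

(iii) For $w=(1,\ldots,d)$ we have $1-\|W\|_0^2\le d^3\gamma$.

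*Proof.* In (i) we may delete immediate repetitions. An alternating word of odd length is a palindrome, so $0\le W\le I$ and $(I-W)^2\le I-W^2$. It has constant 1, and one more index gives constant 2.

In (ii), inequality (3) gives $\|f-P_jf\|^2\le CL_w(f)$ for every $j$. Hence $\gamma\,\mathrm{var}(f)\le CL_w(f)$.

In (iii), inequality (3) gives
$$\|f_{t-1}-f_t\|\le\|f-P_tf\|+\|f-f_{t-1}\|\le\{d\,\mathcal E(f)\}^{1/2},$$
so $L_w(f)\le d^2\mathcal E(f)$. ∎

## 3. ARBITRARY SCAN GIBBS SAMPLER

Let $K(Y|X)$ be the transition density of the sweep $(1,\ldots,d)$. The hypotheses of Liu *et al.* (1995) are as follows; in (a) we restart the clock after any preliminary updates.

(a) $d_\pi(p_0,\pi)<\infty$.

(b) $\int\{K(Y|X)/\pi(Y)\}^2\pi(X)\pi(Y)\,dX\,dY<\infty$.

(c) The chain with kernel $K$ is $\pi$ irreducible.

We add two alternative conditions. For a non-empty set $S$ and an index $j\notin S$, let $U$ be the set of the remaining indices, and define the *dependence ratio*
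$$r_{S,j}(X)=\frac{\pi\{X_S\mid x(j),X_U\}}{\pi(X_S\mid X_U)}.$$

(b\*) $H=\max_{S,j}E(r_{S,j}^{\,d-1})<\infty$.

Say that a target *has fewer than $N$ slow modes at level $\kappa$* if every $N$-dimensional subspace of its $L^2$ space contains an $f\ne0$ with $\mathcal E(f)\ge\kappa\|f\|^2$.

(e) There are $N\ge2$ and $0<\kappa\le1$ such that, whenever $3\le|S|\le d-2$, the conditional target $\pi(X_S\mid X^{[-S]})$ almost surely has fewer than $N$ slow modes at level $\kappa$.

### 3.1. Comments on Conditions

(i) Condition (c) implies that a function fixed by every $P_i$ is almost surely constant. Conditions (b) and (c) imply that $\gamma>0$ (Liu *et al.* (1995), section 3.1 and theorem 3).

(ii) When $d=2$ we have $K(Y|X)/\pi(Y)=r_{\{1\},2}\{y(1),x(2)\}$, so (b\*) is exactly (b). For every $d$, lemma 5 below shows that (b\*) implies (b).

(iii) Condition (e) is empty when $d\le4$. It does not require the conditional samplers to have a gap, or even to be irreducible. It holds if all components but one take finitely many values. Indeed, each $S$ then contains an $i$ for which $P_i$ has bounded rank on the conditional space, and $\mathcal E(f)\ge\|f\|^2$ on the kernel of $P_i$.

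(iv) Condition (e) also holds if the conditional targets satisfy (b) with integral at most $H_0$. Take $\kappa=1/(4d)$ and $N\ge4H_0$. If $\mathcal E(f)<\kappa\|f\|^2$, inequality (3) shows that a sweep retains more than half the norm of $f$. This cannot happen throughout an $N$-dimensional subspace, since the squared Hilbert–Schmidt norm of the sweep is at most $H_0$.

(v) For $d\ge5$, neither of (b\*) and (e) implies the other; see Sections 5.1 and 5.2.

### 3.2. Convergence Result

We first reduce the problem to functions supported on small sets. Irreducibility is not assumed in the following lemma.

**Lemma 2.** Let $w_m$ be words, and let $f^{(m)}$ be uniformly bounded functions with $L_{w_m}(f^{(m)})\to0$. Then $\|f^{(m)}-W_mf^{(m)}\|\to0$. If all the $w_m$ are complete, a subsequence of $f^{(m)}$ converges in $L^2(\pi)$ to a function fixed by every $P_i$.

*Proof.* We use induction on the number of components. With one component the first assertion is immediate. In general it suffices to find, within any subsequence, a further subsequence along which it holds.

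Suppose that the words are incomplete. We may assume that they all omit the same index $j$. The losses computed under $\pi\{\cdot\mid x(j)\}$ have mean $L_{w_m}(f^{(m)})$, so along a subsequence they tend to 0 for almost every $x(j)$. The induction hypothesis and bounded convergence give the first assertion.

Now let the words be complete. Apply the preceding case to the segment before the first occurrence of $j$, and add one update. By inequality (3), $\|f^{(m)}-P_jf^{(m)}\|\to0$ for each $j$. Hence $\|f^{(m)}-Ff^{(m)}\|\to0$, where
$$Ff(X)=P_1\cdots P_df(X)=\int f(Y)K(Y|X)\,dY.$$
Since $\pi$ is invariant, $K(\cdot|X)$ is concentrated on $\{\pi>0\}$ for almost every $X$, and so has a density with respect to $\pi$. Pass to a subsequence along which $f^{(m)}$ converges in the weak\* topology of $L^\infty(\pi)$. Then $Ff^{(m)}$ converges almost everywhere, and hence in $L^2(\pi)$. Therefore $f^{(m)}$ converges in $L^2(\pi)$ to some $g$, which is fixed by every $P_j$. Finally, $\|f^{(m)}-W_mf^{(m)}\|\le2\|f^{(m)}-g\|\to0$. ∎

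The next lemma is a counterpart, for the whole family of complete words, of the tail criteria for a single operator in Wang (2014) and Miclo (2015).

**Lemma 3.** Under condition (c), $\rho<1$ if and only if there are $\epsilon>0$ and $\theta<1$ such that $\|Wh\|\le\theta\|h\|$ for every complete word and every $h$ with $\pi(h\ne0)\le\epsilon$.

*Proof.* For such an $h$,
$$\|Wh\|^2\le\rho^2\|h\|^2+(1-\rho^2)(Eh)^2\le\{\rho^2+(1-\rho^2)\epsilon\}\|h\|^2,$$
which proves necessity.

Conversely, suppose that $\rho=1$. Choose complete words $w_m$ and functions $f^{(m)}$ of mean 0 and norm 1 whose losses tend to 0. Let $g^{(m)}$ be $f^{(m)}$ truncated at $\pm\epsilon^{-1/2}$, and put $h^{(m)}=f^{(m)}-g^{(m)}$. Both are 1-Lipschitz functions of $f^{(m)}$, so their losses tend to 0. Since $\pi(h^{(m)}\ne0)\le\epsilon$, we have
$$(1-\theta^2)\|h^{(m)}\|^2\le L_{w_m}(h^{(m)})\to0.$$
By lemma 2 and condition (c), a subsequence of $g^{(m)}$ converges to a constant. The same is then true of $f^{(m)}$, which is impossible. ∎

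The dependence between the two ends of a word can be controlled by looking only at the times when a component is updated for the first time. Run the chain in equilibrium along a complete word of length $n$. Let $j_1,\ldots,j_d$ be the indices in order of first appearance, and put $S_k=\{j_1,\ldots,j_k\}$. Let $Y_k$ be the state just before the first update of $j_{k+1}$, and define
$$Z_k=r_{S_k,j_{k+1}}(Y_k),\qquad Z=Z_1\cdots Z_{d-1}.$$
Each $Y_k$ has distribution $\pi$, so $0<Z<\infty$ almost surely.

**Lemma 4.** For every measurable $G\ge0$,
$$E\{G(X_0,X_n)/Z\}\le\int G(X,Y)\,\pi(X)\pi(Y)\,dX\,dY.\tag{4}$$

*Proof.* Let $Q_S$ be the law of $(X,Y)$ when $X\sim\pi$ and $Y$ is obtained by redrawing the whole block $X_S$ from its conditional law. We claim that, if exactly the indices in $S_k$ have appeared by time $t$, then the measure
$$G\mapsto E\{G(X_0,X_t)/(Z_1\cdots Z_{k-1})\}$$
is at most $Q_{S_k}$. At $t=1$ there is equality. An update with index in $S=S_k$, applied to $Y$, leaves $Q_S$ invariant. By the Markov property it preserves the claim.

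Suppose instead that the next index is $j=j_{k+1}$, so that $X_t=Y_k$. As a measure on $(X,Y_S)$, $Q_S$ has density $\pi(X)\,\pi\{Y_S\mid x(j),X_U\}$. Dividing by $r_{S,j}(Y)$ leaves a measure whose density is at most $\pi(X)\,\pi(Y_S\mid X_U)$. The update then draws $y(j)$ from $\pi\{y(j)\mid Y_S,X_U\}$, which turns this last density into that of $Q_{S\cup\{j\}}$. This proves the claim, and its case $k=d$ is inequality (4). ∎

**Lemma 5.** Under condition (b\*), the transition kernel $K_w$ of every complete word satisfies
$$\int\{K_w(Y|X)/\pi(Y)\}^2\pi(X)\pi(Y)\,dX\,dY\le H.\tag{5}$$
Moreover, the criterion of lemma 3 holds with $\theta=\frac12$.

*Proof.* Hölder's inequality gives $EZ\le H$. By the Cauchy–Schwarz inequality and lemma 4, for any event $A$ determined by the path,
$$E\{|G(X_0,X_n)|\,1_A\}\le\{E(Z1_A)\}^{1/2}\,\|G\|_{L^2(\pi\times\pi)}.\tag{6}$$
Take $A$ to be the whole space. The Riesz representation theorem shows that the law of $(X_0,X_n)$ has a density with respect to $\pi\times\pi$ whose squared norm is at most $H$. This is inequality (5).

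Since $Z\le\max_kZ_k^{d-1}$,
$$E(Z1_{Z>z})\le\sum_{S,j}E\big(r_{S,j}^{\,d-1}\,1\{r_{S,j}^{\,d-1}>z\}\big).$$
The right-hand side does not depend on the word, and is at most $1/16$ for some $z$. Let $\pi(h\neq0)\le\epsilon=(4z)^{-2}$ and $\|g\|=1$. Using inequality (4) on $\{Z\le z\}$ and inequality (6) on $\{Z>z\}$, we obtain
$$|\langle Wh,g\rangle|\le z\,E|h|\,E|g|+\tfrac14\|h\|\le(z\sqrt\epsilon+\tfrac14)\|h\|=\tfrac12\|h\|.\qquad∎$$

**Theorem 1.** Under conditions (b\*) and (c), $\rho<1$. Consequently, for every scan and every start satisfying (a), the Pearson distance decreases monotonically and at least as fast as $\rho^{R(n)}$. The equilibrium autocorrelations are bounded by $\rho^{R(n)}$. Furthermore, if $p_n^x$ is the distribution after $n$ updates from the point $x$, and $R(n)\ge1$, then
$$\int d_\pi^2(p_n^x,\pi)\,\pi(x)\,dx\le(H-1)\,\rho^{2\{R(n)-1\}}.$$

*Proof.* Lemmas 3 and 5 give $\rho<1$, and inequalities (1) apply. By inequality (5), the displayed integral is at most $H-1$ at the end of the first round. Each further round multiplies it by at most $\rho^2$. ∎

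*Remark 1.* For any given scan, condition (a) therefore holds after one round from almost every starting point.

*Remark 2.* The same proof allows the moment of $r_{S,j}$ to have order $s_{|S|}$, provided that $1/s_1+\cdots+1/s_{d-1}=1$.

### 3.3. An Explicit Rate

Theorem 1 does not give a numerical value for $\rho$. Under condition (e) we can obtain one by proving Sakai's inequality for all words in the conditional targets.

Fix $N$ and $\kappa$. Call a target with $k$ components *admissible* if $k\le2$, or if it and almost all its conditionals with at least three free components have fewer than $N$ slow modes at level $\kappa$. By Fubini's theorem, almost every conditional of an admissible target is admissible. For $2\le k\le d$ put
$$\Lambda=36\,dN^2/\kappa,\qquad c_k=2\Lambda^{k-2},\qquad C_k=2\Lambda^{k(k-1)/2-1}.$$

We use the bound on slow modes only through the following consequence.

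(D) Among any $N$ non-zero functions with disjoint supports, at least one satisfies $\mathcal E(h)\ge\kappa\|h\|^2/2$.

Indeed, at most two of the functions differ between any two given points. Representation (2) then gives $\mathcal E(\sum a_mh_m)\le2\sum a_m^2\mathcal E(h_m)$, and (D) follows.

**Lemma 6.** For an admissible target with $k$ components, $\|f-Wf\|^2\le c_kL_w(f)$ for every word and every indicator function $f$.

*Proof.* The case $k=2$ is lemma 1. Let $k\ge3$ and $c=c_{k-1}$. For incomplete words, condition on an omitted component; the induction hypothesis gives the inequality with $c$. If $v$ is complete and $h$ is an indicator, apply this to the segment before the first occurrence of each index. Inequality (3) gives
$$\mathcal E(h)\le k(c+1)L_v(h).\tag{7}$$

Let $w$ be complete, $f=1_{A_0}$ and $L=L_w(f)$. We may assume that $L>0$. Let $h_t$ be the indicator of $A_t=\{f_t>\frac12\}$. Then
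$$\|h_t-f_t\|^2\le E\{f_t(1-f_t)\}=\|f\|^2-\|f_t\|^2\le L,$$
so $\pi(A_{t-1}\triangle A_t)\le9L$. For the remaining word $v_t=(i_{t+1},\ldots,i_n)$, the seminorm property gives $L_{v_t}(h_t)\le4L$. Let $T$ be the last $t$ for which $v_t$ is complete. By inequality (7),
$$\mathcal E(h_t)\le6kcL\qquad(t\le T).$$

Put $M=18kNc/\kappa$, and construct disjoint sets $D_1,D_2,\ldots$ as follows. Given their union $V$ so far, find the smallest $t\le T$ for which $(A_0\triangle A_t)\setminus V$ has probability greater than $ML$, and take this set as the next $D_m$. Stop if there is no such $t$. Minimality of $t$ gives $\pi(D_m)\le(M+9)L$.

The set $D_m$ is a Boolean combination of at most $m+1$ of the sets $A_t$. If its indicator differs at two points, so does the indicator of one of these sets. Hence, for $m\le N$, representation (2) gives
$$\mathcal E(1_{D_m})\le(N+1)\,6kcL\le\kappa ML/2<\kappa\,\pi(D_m)/2 .$$
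By (D), the construction stops after at most $N-1$ sets. Therefore $\pi(A_0\triangle A_T)\le N(M+9)L$.

Let $W'$ be the operator of the incomplete word $v_{T+1}$. Then
$$f-Wf=(h_0-h_T)+(h_T-h_{T+1})+(h_{T+1}-W'h_{T+1})+W'(h_{T+1}-f_{T+1}).$$
The norm of this function is at most
$$\big[\{N(M+9)\}^{1/2}+3+2\sqrt c+1\big]\sqrt L.$$
As $c\ge2$, $M\ge216$ and $NM\ge216c$, this is at most $(2NML)^{1/2}$. Finally, $2NM\le\Lambda c=c_k$. ∎

To pass from indicators to general functions, we use the approximation by step functions introduced by Kwok *et al.* (2013).

**Lemma 7.** For an admissible target with $k$ components, every word has constant $C_k$.

*Proof.* Again the case $k=2$ is lemma 1. Let $k\ge3$ and $C=C_{k-1}$. Incomplete words have constant $C$, by conditioning. Let $w$ be complete and $L=L_w(f)>0$. As for inequality (7), $\mathcal E(f)\le k(C+1)L$. Thus $\mathcal E(f)<\kappa\tau/2$, where $\tau=4kCL/\kappa$.

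Put $y_0=-\infty$. Given $y_{m-1}$, consider
$$h_y=\{\min(f-y_{m-1},\,y-f)\}_+,\qquad y>y_{m-1}.$$
The quantity $\|h_y\|^2$ increases continuously from 0 to $\|(f-y_{m-1})_+\|^2$, which is infinite when $m=1$. If this limit exceeds $\tau$, choose $y_m$ with $\|h_{y_m}\|^2=\tau$; otherwise stop. The functions $h_{y_m}$ have disjoint supports, and each has energy at most $\mathcal E(f)$. By (D), at most $N-1$ values $y_m$ are chosen. Rounding $f$ to the nearest of these values gives a function $g$ with
$$\|f-g\|^2\le N\tau=M'L,\qquad M'=4kNC/\kappa.$$

Write $g=y_1+\sum_m\Delta_m1_{B_m}$, where $\Delta_m=y_{m+1}-y_m$ and $B_m=\{g>y_m\}$. These sets are nested, so representation (2) gives $\sum\Delta_m^2L_w(1_{B_m})\le L_w(g)$. By lemma 6 and the Cauchy–Schwarz inequality, $\|g-Wg\|^2\le Nc_kL_w(g)$. Consequently
$$\|f-Wf\|\le2(M'L)^{1/2}+(Nc_k)^{1/2}(1+\sqrt{M'})\sqrt L\le(2Nc_kM'L)^{1/2},$$
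because $M'\ge48$ and $Nc_k\ge1728$. Finally, $2Nc_kM'\le\Lambda^{k-1}C=C_k$. ∎

**Theorem 2.** Suppose that $\gamma>0$, as is the case under conditions (b) and (c). Put
$$\Gamma=\begin{cases}4&\text{if }d\le4,\\ 4\,(36\,dN^2/\kappa)^{(d-1)(d-4)/2}&\text{if }d\ge5\text{ and (e) holds},\\ \infty&\text{otherwise}.\end{cases}$$
Then
$$\gamma/\Gamma\le1-\rho^2\le d^3\gamma .$$
For every scan, with rounds of lengths $\ell_1,\ell_2,\ldots$, and every start satisfying (a),
$$d_\pi^2(p_n,\pi)\le d_\pi^2(p_0,\pi)\prod_{k=1}^{R(n)}\Big\{1-\frac{\gamma}{\min(\ell_k,\Gamma)}\Big\}.$$
The same product bounds the squared equilibrium autocorrelations.

*Proof.* Suppose that $\Gamma<\infty$. The norm $\|W\|_0$ of a complete word is at most that of a shortest complete segment of it. In such a segment the first and last indices occur only once, so the part between them uses only the other $d-2$ indices.

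If $d\le4$, this middle part and its initial segments have constant 2, by lemma 1. If $d\ge5$, condition on the two excluded components. By (e) the conditional target is almost surely admissible, so lemma 7 gives the constant $C_{d-2}$. The two end indices add 2, and the total is at most $\Gamma$.

Part (ii) of lemma 1 now gives $\|W\|_0^2\le1-\gamma/\Gamma$. Whether or not $\Gamma$ is finite, it also gives $\|W\|_0^2\le1-\gamma/\ell$ for a complete word of length $\ell$. Multiplying over the rounds proves the product bound. The upper bound on $1-\rho^2$ is part (iii) of lemma 1. ∎

*Remark 3.* Taking $\ell_k=d$ recovers theorem 1 of Liu *et al.* (1995) without any further assumption. The bound $\gamma/\ell_k$ is essentially that of Gaitonde and Mossel (2024). What is new is that $\ell_k$ can be capped at $\Gamma$. The case $d\le4$ needs only lemma 1; the substance of the theorem is the case $d\ge5$.

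*Remark 4.* Under condition (e), $\rho<1$ if and only if $\gamma>0$, and the dependence of the rate on $\gamma$ has the correct order. We have not tried to optimize the dependence of $\Gamma$ on $d$, $N$ and $\kappa$.

## 4. RANDOM SCAN

Let the indices form any random sequence that is independent of the starting point and of the random numbers used in the updates. Conditioning on the indices and applying Minkowski's inequality to (1) gives the following result.

**Corollary 1.** Assume (a), together with either (b\*) and (c), or (b), (c) and (e). Then $\rho<1$ and
$$d_\pi(p_n,\pi)\le E\{\rho^{R(n)}\}\,d_\pi(p_0,\pi).$$
The equilibrium autocorrelations are bounded by $E\{\rho^{R(n)}\}$.

For instance, let the indices be independent, with index $i$ chosen at step $t$ with probability $\alpha_t(i)$. Suppose that the first $n$ steps contain $m$ disjoint intervals, in each of which $\sum_t\alpha_t(i)\ge\log(2d)$ for every $i$. Each interval is complete with probability at least $\frac12$, independently of the others. Hence
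$$E\{\rho^{R(n)}\}\le\{(1+\rho)/2\}^m .$$
No lower bound on the individual selection probabilities is needed.

## 5. EXAMPLES

### 5.1. Posterior Distributions with Independent Priors

Let $\pi=\varphi\mu$, where $\mu$ is a product prior and $\varphi>0$ is the normalized likelihood. Put $\varphi_T=E_\mu(\varphi\mid X_T)$. Then
$$E(r_{S,j}^{\,d-1})=E_\mu\big\{\varphi^d\,\varphi_U^{\,d-1}\,\varphi_{S\cup U}^{-(d-1)}\,\varphi_{\{j\}\cup U}^{-(d-1)}\big\}.$$
By the inequalities of Hölder and Jensen, this is finite if $E_\mu(\varphi^{4d-3})$ and $E_\mu(\varphi^{-(4d-3)})$ are finite. Condition (c) follows from positivity. Theorem 1 therefore covers every posterior with independent normal priors and a locally bounded log-likelihood that is $o(|X|^2)$. Logistic regression and regression with Student errors of fixed scale are examples.

Condition (e) can fail in this class. Take $d\ge5$ and standard normal priors. Let the likelihood be 1 when $\lfloor x(1)\rfloor=\lfloor x(2)\rfloor=\lfloor x(3)\rfloor$, and $\exp\{-|x(4)|\}$ otherwise. Given $x(4)$, the indicator $h$ of each diagonal cube has $\mathcal E(h)/\|h\|^2\to0$ as $|x(4)|\to\infty$. This violates (D) for every $N$ and $\kappa$.

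### 5.2. Normal Mixtures

Let $\pi=\sum_{m=1}^M\alpha_m\pi_m$ be a finite mixture of non-degenerate normal distributions. Every conditional of $\pi$ is a mixture of $M$ normal distributions whose covariance matrices do not depend on the conditioning values. The random scan for a non-degenerate normal target has a positive gap (Amit, 1996), and this gap does not depend on the mean. Hence there is a $\kappa\in(0,1]$ such that all the normal distributions concerned satisfy $\mathcal E(f)\ge\kappa\,\mathrm{var}(f)$.

We now argue as in lemma 9 of Koehler *et al.* (2024). By the law of total variance, the energy under a mixture is at least the weighted average of the energies under its members. Thus $\mathcal E(f)\ge\kappa\|f\|^2$ whenever $f$ has mean 0 under each of the $M$ members. Condition (e) follows, with $N=M+1$. For the full target, the same argument shows that the spectral subspace of $\sum(I-P_i)$ below $\kappa$ is finite dimensional, so condition (c) gives $\gamma>0$. Theorem 2 therefore applies to every such mixture.

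The conditional gaps need not be bounded away from 0. For example, let $x(4)$ be standard normal. Given $x(4)$, let the first three components have law $\frac12N\{x(4)\mathbf 1,I\}+\frac12N\{-x(4)\mathbf 1,I\}$. The function $\mathrm{sign}\{x(1)+x(2)+x(3)\}$ has conditional variance 1, but its conditional energy tends to 0 as $|x(4)|\to\infty$.

On the other hand, a direct Gaussian integration shows that a single normal distribution violates (b\*) as soon as one partial correlation has modulus at least $1/(d-1)$.

### 5.3. Sharpness of the Moment Condition

**Theorem 3.** For every $d\ge5$ there is a target on a countable space with the following properties.

(i) It satisfies (c), and it satisfies (b) for every ordering of the sweep.

(ii) $E(r_{S,j}^{\,s})<\infty$ for all $S$ and $j$ and all $0<s<d-1$.

(iii) There are a start satisfying (a) and a scan with $R(n)\to\infty$ such that
$$d_\pi(p_n,\pi)\ge\exp[-\{\log R(n)\}^2]$$
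for infinitely many $n$. In particular, $\rho=1$.

Three components will carry a lump of probability back and forth between two regions, with almost no loss. Each of the other components is updated only when the lump is in a region where that update has no effect. The separation of time scales is in the spirit of Paszkiewicz (2012) and Kopecká and Müller (2014). The transfer is a counter-current heat exchange, a thermodynamic idea related to Komisarski (2017).

*Proof.* **Step 1: the compartments.** For each $m\ge1$, compartment $m$ has $3m$ *cells*, divided into groups $G^0,G^1,G^2$ of size $m$. It has $2m^2$ *links* $e=1,\ldots,2m^2$, which enumerate the pairs $(u_e,v_e)\in(G^0\cup G^2)\times G^1$. Put
$$\eta=1/(9m^3),\qquad \beta_e\propto\eta^{-2e},\qquad \sum_e\beta_e=1,\qquad a_e=\lceil1/(\eta\beta_e)\rceil .$$

Choose $g_1,b_1,g_2,b_2,\ldots$ in turn. Take $g_e>0$ with $g_e\le\eta/a_e$, and with $g_e\le\eta/(a_kb_k)$ for all $k<e$. Consider the two-component Gibbs sampler on $(u_e,u_e)$, $(u_e,v_e)$ and $(v_e,v_e)$, with weights $1$, $g_e$ and $1$. Take $b_e\ge1$ so large that $b_e$ sweeps bring it within $\eta/a_e$ of equilibrium in total variation, from any state. Finally put
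$$\theta_m=m^{-2}(5m^2)^{-2d},\qquad\delta_m=\theta_m\min_e(\beta_eg_e),\qquad q_m=(\delta_m/8)^{dm}.$$

**Step 2: the target.** In compartment $m$, the labels of components 1 and 2 are the cells, those of component 3 are the links, and each other component has one label $*$. Different compartments use different labels, and each component has one further label 0. Let $\mu=\prod\mu_i$, where $\mu_i$ gives mass $q_m$ to each label of compartment $m$ and the remaining mass to 0. Then $\mu_i(0)\ge\frac12$.

The *core* of compartment $m$ consists of the following states:

- the *diagonal* states $(u,u,e,*,\ldots,*)$, with weights $\theta_mq_m^{d-1}\beta_e$;
- the *gates* $(u_e,v_e,e,*,\ldots,*)$, with weights $\theta_mq_m^{d-1}\beta_eg_e$.

Its total weight is at most $q_m^{d-1}$. Let $B_m^a$ be the set of diagonal states with $u\in G^a$.

A *line in direction $i$* is a set of states obtained by varying $x(i)$ alone. The following lines are *protected*:

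- all lines in directions 1, 2 and 3 through a core state;
- the lines in direction 4 through $B_m^0$;
- the lines in directions $5,\ldots,d$ through $B_m^2$.

A non-core state has weight 0 if it lies on a protected line, and weight $\mu(x)$ otherwise. Denote the weights and their marginal sums by $\omega$, and let $\pi$ be proportional to $\omega$.

A state with $x(i)=0$ cannot lie on a protected line in another direction. Hence an unprotected line in direction $i$ has weight at least $\mu(x^{[-i]})/2$. On such a line, the conditional probability of a non-core state is at most $2\mu_i\{x(i)\}$, and that of a core state is at most $2\theta_m$.

Every core state lies on an unprotected line in direction 4 or 5. From a non-core state of positive weight, the components can be set to 0 one at a time. Since every update can also leave the state unchanged, condition (c) holds.

**Step 3: condition (b).** Fix an ordering. A sweep from $x$ to $y$ follows a unique path. By reversibility of the updates, the term $\pi(x)K(y|x)^2/\pi(y)$ is a product of $2d$ factors. These are the conditional probabilities, on each line used, of the states before and after the update. There is one factor for each of the labels $x(i)$ and $y(i)$.

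If the path visits the core of compartment $m$, then some update adjacent to that core uses an unprotected line. Otherwise the path would stay in the core, and would be in $B_m^0$ at update 4 and in $B_m^2$ at update 5. Components 1 and 2 change only once each, so it would pass through a state having one cell in $G^0$ and the other in $G^2$. No such state is in the core. Thus one factor attached to a label of compartment $m$ is at most $2\theta_m$.

Consider the paths that visit exactly the cores of the compartments in a finite set $\mathcal M$. A label outside these compartments has a factor at most twice its $\mu_i$-mass. Each compartment has at most $3m^2$ labels per component. So these paths contribute at most
$$\Big(2+\sum_{m\in\mathcal M}3m^2\Big)^{2d}\prod_{m\in\mathcal M}2\theta_m\le4^d\prod_{m\in\mathcal M}\frac2{m^2}.$$
The sum over $\mathcal M$ is at most $4^d\prod_m(1+2/m^2)<\infty$. This proves (i).

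**Step 4: moments.** We have
$$r_{S,j}(x)=\frac{\omega(x)\,\omega(x_U)}{\omega(x_{S\cup U})\,\omega(x_{\{j\}\cup U})}.$$
If $|T|\le d-2$, then
$$\mu(x_T)/4\le\omega(x_T)\le2\mu(x_T).$$
The lower bound follows by setting two free components to 0. The upper bound follows from the bound on the total weight of a core.

All lines through a non-core state of positive weight are unprotected, so $r_{S,j}\le32$ at such states. At a core state of compartment $m$, use $\omega(x_{S\cup U})\ge\omega(x)$. Also use $\omega(x_{\{j\}\cup U})\ge q_m^{|U|+1}/4$ if $|S|\ge2$, and $\omega(x_{\{j\}\cup U})\ge\delta_mq_m^{d-1}$ if $|S|=1$. These give $r_{S,j}\le8/(\delta_mq_m)$.

The contribution of this core to $E(r_{S,j}^{\,s})$ is therefore at most a constant times
$$(8/\delta_m)^d\,q_m^{d-1-s}=(\delta_m/8)^{d\{m(d-1-s)-1\}}.$$
This is summable when $s<d-1$, which proves (ii).

**Step 5: moving the lump.** Fix $m$. The word for link $e$ consists of $a_e$ repetitions of the following block: update 3, then $b_e$ repetitions of $(1,2)$. The *ideal move* for $e$ replaces the cell by a fair choice between $u_e$ and $v_e$ if it is one of these, and otherwise keeps it.

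From any diagonal state, the word can be coupled so that, with probability at least $1-9\eta$, it ends at a diagonal state and performs the ideal move. Indeed, on the diagonal, update 3 draws independent links with law $\beta$, and there are four sources of error.

- Link $e$ is never drawn. This has probability at most $\exp(-1/\eta)\le\eta$.
- A link $k<e$ is drawn. This has probability at most $a_e\cdot2\eta^2\beta_e\le4\eta$.
- The state leaves the diagonal while a link $k>e$ is held. This has probability at most $2a_eb_e\max_{k>e}g_k\le2\eta$.
- A block with link $e$ fails to perform the ideal move. The total probability of this is at most $a_e(\eta/a_e+g_e)\le2\eta$.

To *transfer* from a group $\{u^1,\ldots,u^m\}$ to an adjacent group $\{v^1,\ldots,v^m\}$, run the words for the links joining $u^k$ and $v^l$ in lexicographic order of $(k,l)$. Under the ideal moves, a particle starting at $u^k$ performs a fair directed walk on the grid of pairs. It finishes in its original group only if it makes $m$ steps in $l$ before $m-k+1$ steps in $k$. By Hoeffding's inequality, this has probability
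$$\Pr\{\mathrm{Bin}(2m-k,\tfrac12)\ge m\}\le\exp(-k^2/4m).$$
The average over $k$ is at most $2/\sqrt m$. Including the coupling error $9\eta m^2=1/m$, a transfer from a uniformly chosen cell fails with probability at most $3/\sqrt m$.

Define a *cycle* to be: transfers $G^2\to G^1\to G^0$, update 4, transfers $G^0\to G^1\to G^2$, and updates $5,\ldots,d$. A cycle is complete. Update 4 fixes the states of $B_m^0$, and updates $5,\ldots,d$ fix those of $B_m^2$.

Write $B_m=B_m^2$. The three sets $B_m^a$ have equal probability. In equilibrium, a given transfer therefore starts in its source and misses its destination with probability at most $3\pi(B_m)/\sqrt m$. By the union bound, a chain started from $\pi(\cdot\mid B_m)$ is in $B_m$ after $t_m=\lfloor\sqrt m/24\rfloor$ cycles with probability at least $\frac12$. A cycle begins with update 3, so the same holds for any start on $B_m$ with a uniformly distributed cell.

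**Step 6: a single slow scan.** Take
$$p_0=c\,\pi\Big\{1+\sum_m m^{-1}\pi(B_m)^{-1/2}1_{B_m}\Big\},$$
where $c$ is the normalizing constant. This density satisfies (a).

The last link of compartment $m$ has $\beta_e\ge\frac12$. Every update leaves a state of $B_m$ with this link unchanged with probability at least $\theta_m/4$. Suppose that $\ell$ indices of the scan have already been chosen, and append $t_m$ cycles for compartment $m$. At the resulting time $n$,
$$p_n(B_m)\ge c\,(\theta_m/4)^\ell\,\pi(B_m)^{1/2}/(4m).$$
By the Cauchy–Schwarz inequality,
$$d_\pi(p_n,\pi)\ge\frac{p_n(B_m)-\pi(B_m)}{\pi(B_m)^{1/2}}\ge\frac{c\,(\theta_m/4)^\ell}{4m}-\pi(B_m)^{1/2}.$$
For fixed $\ell$, the first term is a constant times a negative power of $m$, whereas the second is exponentially small in $m$. For large $m$ the difference exceeds $\exp\{-(\log t_m)^2\}$. Also $R(n)\ge t_m$. Choosing such an $m$ and repeating the construction indefinitely proves (iii). ∎
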